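\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf The negative binomial distribution at a multiple of its mean: exact infimum and complete monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chv\'atal's theorem identifies, for fixed $n$, the integer $m$ that minimizes the binomial probability $P(B(n,m/n)\le m)$. For a negative binomial random variable $X$ with fixed shape $r>0$, Guo, Tao and Hu showed that $P(X\le E[X])$ has infimum $(r/(r+1))^r$, by proving that a sequence of local infima is increasing. We determine how far both statements extend to $P(X\le\kappa E[X])$. For all $r,\kappa>0$, the infimum is the smaller of $(\kappa r/(\kappa r+1))^r$ and $P(G_r\le\kappa r)$, where $G_r$ is a standard Gamma variable of shape $r$. The sequence of local infima is increasing if and only if $\kappa\ge 1-1/r$, and in that case its differences of all orders alternate in sign. The boundary case shows that, for fixed $m\ge1$, Chv\'atal's probability is completely monotone in $n$.
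\end{abstract}

\section{Introduction and main results}

Write $B(n,p)$ for a binomial random variable with $n$ trials and success probability $p$. By Chv\'atal's theorem, for $n\ge2$ the least of the numbers $P(B(n,m/n)\le m)$, $0\le m\le n$, occurs at the integer $m$ nearest to $2n/3$. This was proved for large $n$ by Janson \cite{Ja}, and for all $n$ by Barabesi et al.\ \cite{BPR} and Sun \cite{Su}.

The theorem has prompted a search for the infimum of $P(X\le E[X])$ over other families, and in several cases for that of $P(X\le\kappa E[X])$ with an arbitrary factor $\kappa>0$. The families treated include:
\begin{itemize}
\item Poisson and geometric laws, and some Pascal laws (Li et al.\ \cite{LXH});
\item Gamma laws (Sun et al.\ \cite{SHS});
\item Weibull and Pareto laws (Li et al.\ \cite{LHZ});
\item inverse Gaussian, log-normal, Gumbel and logistic laws (Hu et al.\ \cite{HLZZ});
\item negative binomial laws, for $\kappa=1$ (Guo, Tao and Hu \cite{GTH}).
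\end{itemize}

This note concerns the last family. For $r>0$ and $0<p\le1$, let $NB(r,p)$ have the distribution
\[
P(NB(r,p)=l)=\binom{r+l-1}{l}p^r(1-p)^l,\quad l=0,1,2,\ldots,
\]
whose mean is $r(1-p)/p$. Let $G_s$ be a Gamma random variable with shape $s$ and scale $1$, and let $I_x(\alpha,\beta)$ be the distribution function of the Beta$(\alpha,\beta)$ law. Fix $r,\kappa>0$, put $c:=\kappa r$, and define for $s>0$
\[
F(s)=F_{r,\kappa}(s):=I_{\frac{c}{c+s}}(r,s),\qquad
H(s)=H_{r,\kappa}(s):=I_{\frac{c}{c+s}}(r,s+1),
\]
with $F(0):=0$ and $H(0):=1$. The integer part of $\kappa r(1-p)/p$ equals $n$ exactly when $p$ lies in $J_n:=(\frac{c}{c+n+1},\frac{c}{c+n}]$. The classical identity $P(NB(r,p)\le n)=I_p(r,n+1)$ therefore gives, for $n=0,1,\ldots$,
\begin{align}
a_{r,\kappa}(n):=\inf_{p\in J_n}P\left(NB(r,p)\le\kappa\frac{r(1-p)}{p}\right)&=F(n+1),\label{inf}\\
\max_{p\in J_n}P\left(NB(r,p)\le\kappa\frac{r(1-p)}{p}\right)&=H(n).\label{max}
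\end{align}

Guo, Tao and Hu \cite{GTH} proved that $a_{r,1}(n)$ is strictly increasing in $n$. Hence the infimum for $\kappa=1$ is $(r/(r+1))^r$, as conjectured in \cite{LXH}. We find the infimum for every $\kappa$, determine the exact range of $\kappa$ in which the monotonicity survives, and show that throughout this range it holds to all orders.

Our first result is the best possible lower bound.

\begin{thm}\label{thm1}
For all $r>0$ and $\kappa>0$,
\begin{equation}\label{main}
\inf_{0<p\le1}P\left(NB(r,p)\le\kappa\frac{r(1-p)}{p}\right)
=\min\left\{\left(\frac{\kappa r}{\kappa r+1}\right)^r,\ P(G_r\le\kappa r)\right\}.
\end{equation}
If $r\le1$, the first term of the minimum is the smaller one for every $\kappa$. If $r>1$, there is $\kappa_r\in(0,1-1/r)$ such that the first term is the smaller one for $\kappa>\kappa_r$ and the larger one for $\kappa<\kappa_r$.
\end{thm}

It rests on the following description of $F$. Here $\Delta$ denotes the forward difference in $n$.

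\begin{thm}\label{thm2}
Let $r>0$ and $\kappa>0$.

{\rm(i)} If $\kappa\ge1-1/r$, then $F$ is a Bernstein function. More precisely, there is a strictly positive integrable function $\rho$ on $(0,\infty)$ such that
\[
F(s)=\int_0^\infty(1-e^{-st})\rho(t)\,dt,\quad s\ge0.
\]
In particular, $(-1)^{k-1}\Delta^ka_{r,\kappa}(n)>0$ for all $k\ge1$ and $n\ge0$.

{\rm(ii)} If $\kappa<1-1/r$, then there is $s_0\in(0,\infty)$ such that $F'>0$ on $(0,s_0)$ and $F'<0$ on $(s_0,\infty)$. In particular, $a_{r,\kappa}(n)$ is eventually strictly decreasing.
\end{thm}

The monotonicity in \cite{GTH} is the case $\kappa=1$, $k=1$. The local maxima (\ref{max}) have a threshold at the same distance on the other side of $\kappa=1$.

\begin{thm}\label{thm3}
Let $r>0$ and $\kappa>0$. If $\kappa\le1+1/r$, then there is a strictly positive integrable function $\sigma$ on $(0,\infty)$ such that
\[
H(s)=P(G_r\le\kappa r)+\int_0^\infty e^{-st}\sigma(t)\,dt,\quad s\ge0,
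\]
so $H$ is completely monotone. If $\kappa>1+1/r$, then $H'(s)>0$ for all large $s$.
\end{thm}

Chv\'atal's probabilities correspond to the boundary case $\kappa=1-1/r$ of Theorem \ref{thm2}.

\begin{cor}\label{cor}
{\rm(i)} Fix an integer $m\ge1$. For $n\ge m$, let $q(n)$ denote either $P(B(n,m/n)\le m)$ or $P(B(n,m/n)\ge m)$. Then $(-1)^k\Delta^kq(n)>0$ for all $k\ge0$ and $n\ge m$.

{\rm(ii)} For each $n\ge0$, the function $r\mapsto a_{r,1}(n)$ is completely monotone on $(0,\infty)$.
\end{cor}

\begin{rem}
Several first-order cases of these statements are known. The case $k=1$ of Corollary \ref{cor}(i) goes back to Hoeffding \cite{Ho} and Anderson and Samuels \cite{AS}. Arab et al.\ \cite{AOW} used the convex transform order to show that the probability that a Beta variable exceeds its mean is monotone in each parameter. This gives the monotonicity of $F_{r,1}(s)$ in $r$ and in $s$; see also Wiklund \cite{Wi}. Moreover, $F(s)$ is the value at $\kappa$ of Snedecor's distribution function with $2r$ and $2s$ degrees of freedom, and monotonicity in the degrees of freedom was studied by Ghosh \cite{Gh}. The closest all-order result known to us concerns the Poisson law: Adell and Jodr\'a \cite{AJ} proved that Ramanujan's sequence is completely monotone. What we believe to be new are the all-order statements with their exact ranges, the unimodality in Theorem \ref{thm2}(ii), and formula (\ref{main}) for the full range of $\kappa$.
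\end{rem}

\section{Proofs of the main results}

We begin with three lemmas. The first writes expectations of functions of $G_s/s$ as Laplace transforms in $s$, with an explicit nonnegative kernel. The other two give the order properties of this kernel. The contour below is the steepest descent path used by Temme \cite{Te} for the incomplete Gamma function. The device of pairing the two real roots of $x-1-\log x=u$ is familiar from work on Ramanujan's sequence, going back to Watson \cite{Wa}.

Let
\[
\varphi(w):=w-1-\log w,\quad w\in\mathbb C\setminus(-\infty,0],
\]
with the principal logarithm. On the positive axis, $\varphi$ decreases from $\infty$ to $\varphi(1)=0$ and then increases to $\infty$. For $u>0$, let $x_-(u)<1<x_+(u)$ be the positive roots of $\varphi(x)=u$. We have $\varphi(x)>\varphi(1/x)$ for $x>1$, and $\varphi(1-y)>\varphi(1+y)$ for $0<y<1$. Hence
\begin{equation}\label{roots}
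x_-(u)\,x_+(u)<1,\qquad x_-(u)+x_+(u)>2.
\end{equation}

For $0<\theta<\pi$, put
\[
z:=\theta\cot\theta+i\theta=\frac{\theta}{\sin\theta}e^{i\theta},\qquad
v:=-\varphi(z)=1-\theta\cot\theta+\log\frac{\theta}{\sin\theta}.
\]
Then $dv/d\theta=|z-1|^2/\theta>0$, and $v$ runs over $(0,\infty)$. We may thus regard $\theta=\theta(v)$ and $z=z(v)$ as smooth functions of $v>0$. They satisfy
\begin{equation}\label{curve}
|z|>1,\qquad \re z<1,\qquad z'(v)=-1/\varphi'(z),\qquad z(0+)=1.
\end{equation}
For $x,t>0$, define
\[
L(x,t):=\begin{cases}
\dfrac{x\,\theta(v)}{\pi|z(v)-x|^2},&\text{if } v:=t-\varphi(x)>0,\\[2mm]
0,&\text{otherwise}.
\end{cases}
\]
For fixed $t$, the function $L(\cdot,t)$ is continuous, and it is positive exactly on $(x_-(t),x_+(t))$. Finally, set $Y_s:=G_s/s$, so that $E[Y_s]=1$.

\begin{lem}\label{lem1}
Let $h\in C^2(0,\infty)$ satisfy $\int_0^\infty|h''(x)|\min\{x,1\}\,dx<\infty$. Then $h''(x)L(x,t)$ is integrable on $(0,\infty)^2$, and for every $s>0$,
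\begin{equation}\label{rep}
E[h(Y_s)]=h(1)+\int_0^\infty e^{-st}\int_0^\infty h''(x)L(x,t)\,dx\,dt.
\end{equation}
\end{lem}

\begin{proof}
Put $S_s(x):=E[(x-Y_s)^+]-(x-1)^+$.

{\it Step 1.} We show that for positive $x\ne1$,
\begin{equation}\label{stoploss}
S_s(x)=\int_0^\infty e^{-st}L(x,t)\,dt.
\end{equation}
The continuous function $y\mapsto E[(y-G_s)^+]$ has Laplace transform $\xi^{-2}(1+\xi)^{-s}$, which is absolutely integrable on vertical lines in $\re\xi>0$. Apply the inversion formula at $y=sx$ and substitute $w=x(1+\xi)$. For any $\gamma>\max\{x,1\}$, this gives
\[
E[(x-Y_s)^+]=\frac1{2\pi i}\int_{\gamma-i\infty}^{\gamma+i\infty}
\frac{x\,e^{s(\varphi(w)-\varphi(x))}}{s(w-x)^2}\,dw.
\]

Let $\mathcal C$ be the smooth curve $\theta\cot\theta+i\theta$, $-\pi<\theta<\pi$, oriented upwards. It meets the real axis only at $1$. The integrand is $O(|w|^{-2-s})$ as $|w|\to\infty$ with $\re w\le\gamma$, so we can move the line of integration to $\mathcal C$. The pole $w=x$ is crossed exactly when $x>1$, and its residue is $x\varphi'(x)=x-1$. Therefore
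\[
S_s(x)=\frac1{2\pi i}\int_{\mathcal C}\frac{x\,e^{s(\varphi(w)-\varphi(x))}}{s(w-x)^2}\,dw
=\frac x{2\pi i}\int_{\mathcal C}\frac{e^{s(\varphi(w)-\varphi(x))}}{w-x}\,\varphi'(w)\,dw.
\]
The second equality is an integration by parts, whose boundary terms vanish because $\varphi\to-\infty$ at both ends of $\mathcal C$. Parametrizing the two halves of $\mathcal C$ by $\overline{z(v)}$ and $z(v)$, we obtain
\begin{align*}
S_s(x)&=\frac x{2\pi i}\int_0^\infty e^{-s(\varphi(x)+v)}
\left(\frac1{\overline{z(v)}-x}-\frac1{z(v)-x}\right)dv\\
&=\int_0^\infty e^{-s(\varphi(x)+v)}\frac{x\,\theta(v)}{\pi|z(v)-x|^2}\,dv.
\end{align*}
This is (\ref{stoploss}).

{\it Step 2.} Let $k(x,y):=(x-y)^+$ for $x<1$ and $k(x,y):=(y-x)^+$ for $x>1$. Since $E[Y_s]=1$, we have $S_s(x)=E[k(x,Y_s)]\le\min\{x,1\}$. Letting $s\downarrow0$ in (\ref{stoploss}) gives $\int_0^\infty L(x,t)\,dt\le\min\{x,1\}$, which proves the integrability assertion. Taylor's formula reads
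\[
h(y)=h(1)+h'(1)(y-1)+\int_0^\infty h''(x)k(x,y)\,dx,\quad y>0.
\]
Put $y=Y_s$ and take expectations. Fubini's theorem and (\ref{stoploss}) give (\ref{rep}).
\end{proof}

\begin{lem}\label{lem2}
Let $t>0$ and $0<x_1<x_2$.

{\rm(i)} If $\varphi(x_1)\ge\varphi(x_2)$, then $L(x_1,t)\le L(x_2,t)$, strictly if $\varphi(x_2)<t$.

{\rm(ii)} If $\varphi(x_1)\le\varphi(x_2)$, then $L(x_1,t)/x_1\ge L(x_2,t)/x_2$, strictly if $\varphi(x_1)<t$.
\end{lem}

\begin{proof}
For $x\in(x_-(t),x_+(t))$, write $z=z(t-\varphi(x))$ and $\theta=\im z$. Then
\[
L(x,t)=-\frac1\pi\im\frac{x}{z-x},\qquad
\frac{\partial z}{\partial x}=\frac{\varphi'(x)}{\varphi'(z)}=\frac{z(x-1)}{x(z-1)}.
\]
Differentiation gives
\begin{align*}
\frac{\partial}{\partial x}L(x,t)&=-\frac1\pi\im\frac{z}{(z-1)(z-x)}
=\frac{\theta\,(|z|^2-x)}{\pi|z-1|^2|z-x|^2},\\
\frac{\partial}{\partial x}\frac{L(x,t)}x&=-\frac1{\pi x}\im\frac{1}{(z-1)(z-x)}
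=\frac{\theta\,(2\re z-1-x)}{\pi x|z-1|^2|z-x|^2}.
\end{align*}
By (\ref{curve}), $L(x,t)$ is strictly increasing on $[x_-(t),1]$, and $L(x,t)/x$ is strictly decreasing on $[1,x_+(t)]$.

Next let $0<u<t$. The points $x_\pm=x_\pm(u)$ share the same $z=z(t-u)$. By (\ref{roots}) and (\ref{curve}),
\begin{align*}
\frac{|z-x_-|^2}{x_-}-\frac{|z-x_+|^2}{x_+}&=(x_+-x_-)\left(\frac{|z|^2}{x_-x_+}-1\right)>0,\\
|z-x_+|^2-|z-x_-|^2&=(x_+-x_-)(x_++x_--2\re z)>0.
\end{align*}
Consequently,
\begin{equation}\label{pair}
L(x_-,t)<L(x_+,t),\qquad \frac{L(x_-,t)}{x_-}>\frac{L(x_+,t)}{x_+}.
\end{equation}

In (i), both sides vanish if $\varphi(x_2)\ge t$, so assume $\varphi(x_2)<t$. If $x_2\le1$, the monotonicity of $L$ gives the claim. If $x_2>1$, put $y=x_-(\varphi(x_2))$. Then $x_1\le y$, and (\ref{pair}) gives $L(x_1,t)\le L(y,t)<L(x_2,t)$.

In (ii), we may likewise assume $\varphi(x_1)<t$. If $x_1\ge1$, use the monotonicity of $L(x,t)/x$. If $x_1<1$, put $y=x_+(\varphi(x_1))$. Then $y\le x_2$, and $L(x_1,t)/x_1>L(y,t)/y\ge L(x_2,t)/x_2$.
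\end{proof}

Differentiating (\ref{rep}) in $s$ multiplies the kernel by $-t$. We therefore introduce
\[
W(x,v):=\frac{x(\varphi(x)+v)}{|z(v)-x|^2},\quad x,v>0,
\]
so that
\begin{equation}\label{tL}
tL(x,t)=\frac1\pi\theta(v)W(x,v)\quad\text{when } t=\varphi(x)+v.
\end{equation}

\begin{lem}\label{lem3}
Let $0<x_1<x_2$, both different from $1$. Then $0<W(x_1,v)<W(x_2,v)<1$ for all $v>0$, and the ratio $W(x_2,v)/W(x_1,v)$ is strictly increasing in $v$.
\end{lem}

\begin{proof}
Fix $x,v>0$ and put $Q(w):=1/(\varphi(w)+v)$. Since $\im\varphi(w)=|w|\sin(\arg w)-\arg w$, the function $\varphi$ is real only on the positive axis, where it is nonnegative, and on the curve $\mathcal C$. So the only poles of $Q$ in $\mathbb C\setminus(-\infty,0]$ are $z=z(v)$ and $\bar z$, and both are simple. Uniformly in $\arg w$, we have $Q(w)\to0$ as $w\to0$ and $Q(w)=O(1/|w|)$ as $|w|\to\infty$. On the two sides of the cut,
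\[
Q(-y\pm i0)=\frac1{v-1-y-\log y\mp i\pi},\quad y>0.
\]
Integrating $Q(w)/(w-x)$ over a keyhole contour around the cut, we get
\[
Q(x)+2\re\frac1{\varphi'(z)(z-x)}
=-\int_0^\infty\frac{dy}{(x+y)\left[(v-1-y-\log y)^2+\pi^2\right]}.
\]
By (\ref{curve}), the left side equals $\frac{\partial}{\partial v}\log W(x,v)$. The right side is negative and strictly increasing in $x$. Hence $W(x,v)$ is decreasing in $v$, and $W(x_2,v)/W(x_1,v)$ is strictly increasing in $v$.

Finally, for $x\ne1$,
\[
W(x,0+)=\frac{x\varphi(x)}{(x-1)^2}=\int_0^1\frac{\tau x}{1-\tau+\tau x}\,d\tau.
\]
This is increasing in $x$ and less than $1$. Together with the two monotonicity properties in $v$, it gives the remaining inequalities.
\end{proof}

Let $\Psi$ be the distribution function of $G_r/c$, and let
\[
f(x):=\Psi'(x)=\frac{c^r}{\Gamma(r)}x^{r-1}e^{-cx}.
\]
For independent $G_r$ and $G_s$, the ratio $G_r/(G_r+G_s)$ has the Beta$(r,s)$ law. Also, the density of $G_{s+1}/s$ at $y$ is $y$ times that of $Y_s$. It follows that
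\[
F(s)=E[\Psi(Y_s)],\qquad H(s)=E[\Psi(G_{s+1}/s)]=E[Y_s\Psi(Y_s)].
\]
Put $g(x):=x^2f(x)$, so that $(x\Psi(x))''=g'(x)/x$. Both $\Psi(x)$ and $x\Psi(x)$ satisfy the hypothesis of Lemma \ref{lem1}. Thus, for $s>0$,
\begin{align}
F(s)&=\Psi(1)-\int_0^\infty e^{-st}\rho(t)\,dt,&
\rho(t)&:=-\int_0^\infty f'(x)L(x,t)\,dx,\label{Frep}\\
H(s)&=\Psi(1)+\int_0^\infty e^{-st}\sigma(t)\,dt,&
\sigma(t)&:=\int_0^\infty g'(x)\frac{L(x,t)}x\,dx,\label{Hrep}
\end{align}
where $\rho$ and $\sigma$ are integrable and $\Psi(1)=P(G_r\le c)$.

As $s\downarrow0$, we have $E[\sqrt{Y_s}]=\sqrt s\,\Gamma(s+\frac12)/\Gamma(s+1)\to0$, while $G_{s+1}/s\to\infty$ in probability. So $F(0+)=0$ and $H(0+)=1$, and both formulas remain valid at $s=0$. In particular,
\begin{equation}\label{mass}
\int_0^\infty\rho(t)\,dt=\Psi(1).
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Put $M:=(r-1)/c$. The condition $\kappa\ge1-1/r$ is equivalent to $M\le1$.

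(i) We claim that $\rho(t)>0$ for every $t>0$. If $r\le1$, this holds because $f'<0$.

Let $r>1$. Then $f$ increases from $0$ to $f(M)$ on $(0,M]$ and decreases to $0$ on $[M,\infty)$. For $0<\ell<f(M)$, let $x_1(\ell)<M<x_2(\ell)$ be the roots of $f(x)=\ell$. Substituting $\ell=f(x)$ on each side of $M$ gives
\[
\rho(t)=\int_0^{f(M)}\left[L(x_2(\ell),t)-L(x_1(\ell),t)\right]d\ell.
\]
The equation $f(x_1)=f(x_2)$ says that $x_2-x_1=M\log(x_2/x_1)$, so
\begin{equation}\label{level}
\varphi(x_2)-\varphi(x_1)=(M-1)\log(x_2/x_1).
\end{equation}
This is nonpositive, and Lemma \ref{lem2}(i) shows that the integrand is nonnegative. It is strictly positive on the nonempty interval of those $\ell$ for which $1<x_2(\ell)<x_+(t)$. The claim follows.

Now (\ref{Frep}) and (\ref{mass}) give the stated representation. By (\ref{inf}), for $k\ge1$,
\[
(-1)^{k-1}\Delta^ka_{r,\kappa}(n)=\int_0^\infty e^{-(n+1)t}(1-e^{-t})^k\rho(t)\,dt>0.
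\]

(ii) Here $M>1$ and $\varepsilon:=r-1-c>0$. We proceed in three steps.

{\it Step 1. The derivative $F'$ takes both signs.}
It is positive somewhere, since $F(0+)=0<F(1)$. Put $t_0:=\varphi(M)>0$. For $t\le t_0$, the function $L(\cdot,t)$ vanishes outside $(0,M)$, and $f'>0$ on $(0,M)$. So $\rho<0$ on $(0,t_0]$. Hence there are constants $C_1,C_2>0$ such that, for $s\ge1$,
\begin{equation}\label{large}
F'(s)=\int_0^\infty te^{-st}\rho(t)\,dt\le-C_1e^{-st_0/2}+C_2e^{-st_0}.
\end{equation}
The right side is negative for large $s$.

{\it Step 2. We write $F'$ as a positive multiple of an expectation.}
With $C:=c^{r+1}e^{-c}/\Gamma(r)$, we have
\[
-f'(x)=Cx^{\varepsilon}e^{-c\varphi(x)}\,\frac{x-M}{x}.
\]
By (\ref{Frep}) and (\ref{tL}),
\[
F'(s)=\frac C\pi\int_0^\infty\!\!\int_0^\infty
e^{-(s+c)\varphi(x)-sv}\,\theta(v)\,x^\varepsilon(x-M)W(x,v)\,\frac{dx}x\,dv.
\]
Substitute $u=\varphi(x)$ on each side of $x=1$, noting that $|dx|/x=du/|x-1|$. Writing $x_\pm=x_\pm(u)$, we obtain
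\begin{equation}\label{fold}
F'(s)=\frac C\pi\int_0^\infty\!\!\int_0^\infty R(u,v)\,\omega_s(u,v)\,du\,dv,
\end{equation}
where
\begin{align*}
\omega_s(u,v)&:=e^{-(s+c)u-sv}\,\theta(v)\,x_+^\varepsilon\,W(x_+,v),\\
R(u,v)&:=1-\frac{M-1}{x_+-1}
-\left(1+\frac{M-1}{1-x_-}\right)\left(\frac{x_-}{x_+}\right)^{\varepsilon}\frac{W(x_-,v)}{W(x_+,v)}.
\end{align*}
As $u$ grows, $x_+$ increases and $x_-$ decreases. By Lemma \ref{lem3}, the ratio $W(x_-,v)/W(x_+,v)$ lies in $(0,1)$ and is strictly decreasing in each of $u$ and $v$. Since $M>1$ and $\varepsilon>0$, the function $R$ is strictly increasing in each variable.

We have $|x_\pm-1|\sim\sqrt{2u}$ as $u\downarrow0$, and $x_+\sim u$ as $u\to\infty$. So for some constant $C_3$,
\[
|R(u,v)|\le C_3(1+u^{-1/2}),\qquad
0<\omega_s(u,v)\le C_3(1+u)^\varepsilon e^{-s(u+v)}.
\]
These bounds justify the integrations and the differentiation below. Under $P_s$, let $(U,V)$ have the probability density proportional to $\omega_s$. By (\ref{fold}), $F'(s)$ has the same sign as
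\[
\eta(s):=E_s[R(U,V)].
\]

{\it Step 3. The function $\eta$ is strictly decreasing.}
We use the standard argument that positive regression dependence implies association (see Esary et al.\ \cite{EPW}). Write $R=R(U,V)$. Differentiating and then conditioning on $U$, we get
\begin{align*}
-\eta'(s)&=\operatorname{Cov}_s(R,\,U+V)\\
&=E_s\left[\operatorname{Cov}_s(R,V\mid U)\right]
+\operatorname{Cov}_s\left(E_s[R\mid U],\ U+E_s[V\mid U]\right).
\end{align*}
The first term is strictly positive by Chebyshev's covariance inequality, because $R(u,\cdot)$ is strictly increasing.

For $u_1<u_2$, Lemma \ref{lem3} shows that $\omega_s(u_2,v)/\omega_s(u_1,v)$ is increasing in $v$. So the conditional law of $V$ given $U=u$ is stochastically increasing in $u$. Therefore $E_s[R\mid U=u]$ and $u+E_s[V\mid U=u]$ are both increasing in $u$, and the second term is nonnegative by the same inequality. Thus $\eta'<0$.

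By Step 1, $\eta$ takes both signs. Hence it has exactly one zero $s_0$, and it is positive before $s_0$ and negative after $s_0$. This proves (ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
The intervals $J_n$ partition $(0,1]$. By (\ref{inf}), the left side of (\ref{main}) equals $\inf_{n\ge0}F(n+1)$. By Theorem \ref{thm2}, $F$ either increases on $(0,\infty)$, or first increases and then decreases. In both cases the infimum is the smaller of
\[
F(1)=\left(\frac c{c+1}\right)^r\qquad\text{and}\qquad\lim_{s\to\infty}F(s)=P(G_r\le c).
\]
This proves (\ref{main}).

Now fix $r$ and let $D(c):=(c/(c+1))^r-P(G_r\le c)$ for $c>0$. Theorem \ref{thm2}(i) gives $D(c)<0$ whenever $c\ge r-1$, which settles the case $r\le1$.

Let $r>1$. We have $D(0+)=D(\infty)=0$, and $D'(c)$ has the same sign as
\[
\log\Gamma(r+1)+c-(r+1)\log(1+c).
\]
This function is strictly convex, and it is positive at $c=0$ and for large $c$. It must be negative somewhere, since $D(0+)=D(\infty)$. So $D$ increases from $0$, then decreases, and then increases to $0$. It therefore has exactly one zero $c_r$, with $D>0$ on $(0,c_r)$ and $D<0$ on $(c_r,\infty)$. Since $D(r-1)<0$, we have $c_r<r-1$. Take $\kappa_r:=c_r/r$.
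\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
The function $g(x)$ is a constant multiple of $x^{r+1}e^{-cx}$, and its mode is $N:=(r+1)/c$. The condition $\kappa\le1+1/r$ is equivalent to $N\ge1$.

Suppose that $N\ge1$. For $0<\ell<g(N)$, let $x_1(\ell)<N<x_2(\ell)$ be the roots of $g(x)=\ell$. By (\ref{Hrep}),
\[
\sigma(t)=\int_0^{g(N)}\left[\frac{L(x_1(\ell),t)}{x_1(\ell)}-\frac{L(x_2(\ell),t)}{x_2(\ell)}\right]d\ell.
\]
Identity (\ref{level}) holds with $N$ in place of $M$, so $\varphi(x_1)\le\varphi(x_2)$. By Lemma \ref{lem2}(ii), the integrand is nonnegative, and it is strictly positive when $x_-(t)<x_1(\ell)<1$. Hence $\sigma(t)>0$ for all $t>0$, and (\ref{Hrep}) is the required representation.

Suppose that $N<1$. For $t\le\varphi(N)$, the function $L(\cdot,t)$ vanishes outside $(N,\infty)$, and $g'<0$ on $(N,\infty)$. So $\sigma<0$ on $(0,\varphi(N)]$. The estimate (\ref{large}), applied to $\sigma$, shows that $H'(s)=-\int_0^\infty te^{-st}\sigma(t)\,dt>0$ for large $s$.
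\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
(i) For $1\le j\le n$, we have $P(B(n,p)\ge j)=I_p(j,n-j+1)$. Hence, for $n\ge m$,
\begin{align*}
P(B(n,m/n)\le m)&=1-F_{m+1,\frac m{m+1}}(n-m),\\
P(B(n,m/n)\ge m)&=H_{m,1}(n-m).
\end{align*}
By Theorems \ref{thm2}(i) and \ref{thm3}, each right side is a positive constant plus the Laplace transform, at $n-m$, of a strictly positive integrable function. Taking differences under the integral sign gives the assertion.

(ii) The symmetry $I_x(\alpha,\beta)=1-I_{1-x}(\beta,\alpha)$ gives $a_{r,1}(n)=1-F_{n+1,1}(r)$. The assertion now follows from Theorem \ref{thm2}(i).
\end{proof}

\end{document}
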